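\documentclass[pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\infid}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{threat}{Threat Model}

\begin{document}
\title{Hardening Quantum PCA Against an Adversarial Majority with a Few Trusted Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum principal component analysis consumes copies of an unknown state $\rho$, and whoever supplies these copies can poison them. We consider a source in which a fraction $\alpha$ of the registers are intact copies of $\rho$. The remaining fraction $\eta=1-\alpha$ is in an arbitrary, possibly entangled, state chosen by an adversary who knows $\rho$. We show that $k$ trusted copies and polynomially many registers from this source can be turned into any number $n$ of registers that program $\rho$ as a Hamiltonian with mean-square error $O(1/\sqrt{\alpha k})+1/n$. This holds for every $\alpha>0$ and for every dimension, rank and spectrum, and the gate count is polylogarithmic in the dimension. For pure states we achieve average infidelity $O(\min\{\eta^2,\eta/\sqrt{\alpha k}\})$. For large dimension and large $n$, even unlimited untrusted data cannot improve the second bound by more than a constant factor. The same is true of the first bound when $\eta$ is at least a constant. Finally, for pure states with $\eta<1/2$ and no trusted copies, we show that the asymptotically optimal infidelity is exactly $\frac12\bigl(1-\sqrt{1-2\eta}/(1-\eta)\bigr)$.
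\end{abstract}
\maketitle

\section{Introduction}
Learning systems are often trained on data that their owners did not collect, and an attacker who contributes part of this data can steer the model. Robust statistics limits the damage when the attacker holds a minority of the data~\cite{KL93,DKK16}. When the attacker holds a majority, the learner needs some independent knowledge of the truth. The semi-verified model of Charikar, Steinhardt and Valiant~\cite{CSV17} provides it in the form of a handful of trusted examples.

Wiebe and Kumar~\cite{WK17} asked how quantum machine learning can be defended against such attacks. They observed that the quantum principal component analysis (PCA) of Lloyd, Mohseni and Rebentrost~\cite{LMR14} is difficult to harden, because it sees the data only through copies of a density matrix and so offers no place to insert a median. They therefore moved to an oracle model and to a median-based replacement for the covariance matrix. Their defence needs an honest majority, a sparse matrix and eigenvalue gaps. This leaves open whether the original algorithm, fed with copies of a state, can be protected.

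Trusted data seems to be of little use for this purpose, since quantum data is consumed when it is used. In high dimension, the best way to make $n$ clones from $k$ copies of a pure state has fidelity only about $k/n$ per clone~\cite{KW99}. Untrusted data alone is not enough either once half of it is poisoned.

Here we show that the two resources together remove the dimension from the problem. The poisoned source is used to find a small subspace that nearly contains the principal components of the honest state, and to supply registers that lie in this subspace. The trusted copies are needed only to locate the state within it. As a result, a constant number of trusted copies gives any constant accuracy, in any dimension and for any number of outputs, even if $99\%$ of the source is malicious. We prove lower bounds that match for pure states at every poisoning rate, and for mixed states at constant poisoning rates.

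The closest earlier work is on purity amplification, which extracts an eigenvector from independent copies of a mixed state~\cite{CEM99,Li24,LTHC26,SSW26}. Our first step, which sorts the registers into the columns of a Young diagram, is that of Li, Fu, Isogawa, Silva and Chuang~\cite{Li24}. The analyses in these works assume independent and identically distributed inputs, which an adversary has no reason to provide. Quantum majority vote~\cite{BLMMO22} treats worst-case inputs, under the promise that each is one of two orthogonal qubit states. Aliakbarpour, Braverman, Chia and Liu~\cite{ABCL25} study tomography with corrupted measurement outcomes, where the number of copies grows with the dimension. Our main new tools are an inequality for Young diagrams that holds for arbitrary entangled poison, and a dimension-free de Finetti lemma for the columns that we keep.

\section{Poisoning Attacks on Quantum Data}
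A register is a system with state space $\Cx^d$. We write $\psi=\ketbra{\psi}{\psi}$, use $\|\cdot\|$ for the operator norm, and let $S_{ij}$ swap registers $i$ and $j$.

\begin{threat}\label{threat}
Fix $\eta\in(0,1)$ and let $\alpha=1-\eta$. The user knows $\eta$ and receives $k$ trusted copies of an unknown state $\rho$, along with $m$ untrusted registers. The untrusted registers are in the state $\rho^{\otimes H}\otimes\tau$, where $H$ is an unknown set of at least $\alpha m$ positions and $\tau$ is any joint state of the others. The adversary is computationally unbounded, knows $\rho$ and the user's algorithm, and chooses $H$ and $\tau$, possibly at random.
\end{threat}

The poisoned QRAM of~\cite{WK17} leads to such a source. Reading it at a uniformly random address returns, with probability $\alpha$, a copy of the density matrix of the surviving honest vectors. All but an exponentially small fraction of runs then obey the model with $\alpha/2$ in place of $\alpha$.

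The user wants to produce $n\gg k$ registers that can stand in for copies of $\rho$. Quantum PCA uses its copies by coupling them to a test vector through swaps, which suggests the following measure of success.

\begin{definition}
Let $\sigma$ be a state of registers $1,\ldots,n$, let register $0$ hold a test vector, and let $X=\frac1n\sum_jS_{0j}$. The PCA error of $\sigma$ is
\begin{equation}
\err=\max_{\ket\phi}\Tr\left[(X-\rho_0)^2(\phi\otimes\sigma)\right],
\end{equation}
where $\rho_0$ is the operator $\rho$ acting on register $0$. If $\rho=\psi$ is pure, the average infidelity is $\infid=1-\frac1n\sum_j\bra\psi\sigma_j\ket\psi$.
\end{definition}

\begin{lemma}\label{lem:err}
The following hold.
\begin{enumerate}
\item If $\sigma=\Ex\,\hat\rho^{\otimes n}$ for a random state $\hat\rho$, then $\err\le\Ex\|\hat\rho-\rho\|^2+1/n$.
\item If $\ket\Sigma$ purifies $\sigma$, then $\|(e^{-iXt}-e^{-i\rho_0t})\ket\phi\ket\Sigma\|\le|t|\sqrt{\err}$ for every $\ket\phi$ and $t$.
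\item If $\rho$ is pure, then $\err\le16(\infid+1/n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Averaging $X$ and $X^2$ over $\hat\rho^{\otimes n}$ gives $\hat\rho$ and $(1-1/n)\hat\rho^2+I/n$, which proves the first claim. The second follows from
$e^{-iXt}-e^{-i\rho_0t}=-i\int_0^te^{-iX(t-s)}(X-\rho_0)e^{-i\rho_0s}\,ds$.

For the third, let $D_j=S_{0j}-\psi_0$, $F_j=I-\psi_j$, $v=\ket\phi\ket\Sigma$ and $\epsilon_j=\|F_jv\|^2$. We have $\|D_j\|\le2$ and $\psi_jD_j\psi_j=0$, so $D_j=F_jD_j+\psi_jD_jF_j$. The average over $j$ of $\psi_jD_jF_jv$ has norm at most $2\sqrt{\infid}$. For $j\ne l$ we have $D_jF_jF_lD_l=F_lD_jD_lF_j$, whose expectation has modulus at most $4\sqrt{\epsilon_j\epsilon_l}$. Thus the average of $F_jD_jv$ has squared norm at most $4\infid+4/n$. The triangle inequality completes the proof.
\end{proof}

By the second claim, registers with small PCA error let the user apply $e^{-i\rho t}$ to a test vector, which is the operation on which quantum PCA runs phase estimation.

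To see why untrusted data might help, suppose for a moment that the untrusted registers are independent copies of some state $\omega$. Then $\omega\ge\alpha\rho$. Outside the span of its top $R$ eigenvectors $\omega$ is at most $1/R$, and so $\rho$ is at most $1/(\alpha R)$ there. The adversary can add principal components, but cannot remove any. For a general attack there is no such $\omega$, and de Finetti theorems in trace norm supply one only when $m$ grows with $d$~\cite{CKMR07}. The next section gives a substitute for the inequality $\omega\ge\alpha\rho$ that holds for every attack.

\section{Filtering with Young Diagrams}
We use standard facts about Schur--Weyl duality~\cite{FH91,OV96}. The space of $m$ registers decomposes as $\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$. Here $\lambda$ runs over Young diagrams with $m$ boxes and row lengths $\lambda_1\ge\lambda_2\ge\cdots$, the unitary group acts irreducibly on $\mathcal Q_\lambda$, and permutations act irreducibly on $\mathcal P_\lambda$. We call $\lambda$ the shape of the registers. The content of a box is its column index minus its row index.

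If we append one more register, which we call the probe, then the shape $\mu$ of all $m+1$ registers can be measured together with $\lambda$. It has one extra box, and we say that the probe \emph{lands} in this box. The sum of the swaps between the probe and the other registers equals the content of that box. The probe appears only in our analysis.

The following lemma says that an honest probe seldom lands near the left edge of the diagram, whatever the adversary does.

\begin{lemma}\label{lem:strip}
Suppose that $h$ of the $m$ registers are in the state $\ket\psi$, that the other $b=m-h$ are in an arbitrary state, and that the probe is in the state $\ket\psi$.
\begin{enumerate}
\item For every $c\ge0$, the probe lands in a column of index at most $c$ with probability at most $\frac{c}{h+1}\min\{1,\frac{b+c}{m}\}$.
\item If $h>b$, the probe lands outside the first row with probability at most $f\bigl(\frac{b+1}{h+1}\bigr)$, where $f(t)=\frac12(1-\sqrt{1-t^2})$.
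\end{enumerate}
\end{lemma}
\begin{proof}
Place the $b$ arbitrary registers first and let $g=h+1$. Measure also the shape $\nu$ of the first $b$ registers, which commutes with the measurements of $\lambda$ and $\mu$. We prove both bounds conditioned on $\nu$ and $\mu$.

The state is supported on vectors fixed by all permutations of the last $g$ registers, and measuring $\nu$ and $\mu$ preserves this property. These permutations act on the last factor of $\mathcal Q_\mu\otimes\mathcal P_\nu\otimes\mathcal P_{\mu/\nu}$. By Pieri's rule, $\mathcal P_{\mu/\nu}$ has a fixed vector only if $\mu/\nu$ is a horizontal strip, meaning that its boxes lie in distinct columns, and this vector is then unique. The contents $x_\beta$ of the boxes $\beta$ of the strip increase from left to right, and they differ by at least $2$ between rows.

A basis of $\mathcal P_{\mu/\nu}$ is indexed by the orderings $T$ of the strip that run from left to right within each row. The probe lands in the last box of the ordering. If $x_1,\ldots,x_g$ are the contents in the order $T$, then Young's orthogonal form for the adjacent transposition $s_i$ reads
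\[
s_i\ket T=u^{-1}\ket T+\sqrt{1-u^{-2}}\,\ket{s_iT},\qquad u=x_{i+1}-x_i.
\]
In the fixed vector, the squared amplitudes of $s_iT$ and $T$ therefore have ratio $(1-1/u)/(1+1/u)$. Hence the probability of $T$ is proportional to
\[
w(T)=\prod_{i<j}\Bigl(1+\frac1{x_j-x_i}\Bigr).
\]
This product vanishes on all orderings that are not allowed. For any set $A$ of boxes of the strip, comparing the residues of $\prod_{\beta\in A}(1+1/(z-x_\beta))$ with its expansion at infinity gives
\begin{equation}\label{eq:residue}
\sum_{\beta\in A}\ \prod_{\beta'\in A\setminus\{\beta\}}\Bigl(1+\frac1{x_\beta-x_{\beta'}}\Bigr)=|A|,
\end{equation}
and every factor here is nonnegative. By induction $\sum_Tw(T)=g!$, which is a rational form of an identity of Macdonald~\cite[Ch.~III.1]{Mac95}. Summing over the orderings of the other $g-1$ boxes, we find
\begin{equation}\label{eq:landing}
\Pr[\text{the probe lands in }\beta]=\frac1g\prod_{\beta'\ne\beta}\Bigl(1+\frac1{x_\beta-x_{\beta'}}\Bigr).
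\end{equation}

For the first claim, let $A$ consist of the $j\le c$ boxes of the strip in columns of index at most $c$, and assume $j\ge1$. For $\beta\in A$, the other $g-j$ boxes contribute factors $1-1/t$ with distinct integers $1\le t\le m$. Their product is at most
\[
\prod_{t=m-g+j+1}^m\Bigl(1-\frac1t\Bigr)=\frac{b+j-1}{m}\le\min\Bigl\{1,\frac{b+c}m\Bigr\}.
\]
By Eq.~\eqref{eq:residue}, the products of the remaining factors sum to $j$ over $\beta\in A$. This proves the first claim.

For the second, suppose that the strip has $a$ boxes in the first row and $y=g-a$ below it. Each lower box lies under a box of $\nu$, so $y\le b$ and $a\ge1$. Let $\beta$ be the last box of the first row. The other boxes of that row contribute $\prod_{t=1}^{a-1}(1+1/t)=a$ to Eq.~\eqref{eq:landing}. If $\nu$ has $\ell$ rows, then $x_\beta=\nu_1+a-1$, every lower box has content at least $-\ell$, and $\nu_1+\ell\le b+1$. The lower boxes thus contribute factors $1+1/t$ with distinct integers $1\le t\le a+b$, whose product is at least $(a+b+1)/(a+b+1-y)$. With $B=b+1$ and $u=g+B-2y>0$, the probability of landing elsewhere is at most
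\[
1-\frac{(g-y)(g+B-y)}{g(g+B-2y)}=\frac12-\frac1{4g}\Bigl(u+\frac{g^2-B^2}{u}\Bigr)\le\frac12-\frac{\sqrt{g^2-B^2}}{2g}=f(B/g).\qedhere
\]
\end{proof}

We now turn this statement about a probe into one about the data. For an $r$-dimensional subspace $V$, let $P_V$ be its projector and let $\ket V$ be the antisymmetric state of $r$ registers in $V$. Let $e_1,\ldots,e_d$ be the standard basis. Assign a register to each box of $\lambda$, and let $w_\lambda$ be the product state in which each column of height $r$ holds $\ket{\mathrm{span}(e_1,\ldots,e_r)}$. This is a highest-weight vector of weight $\lambda$, so the span $\mathcal C_\lambda$ of the vectors $U^{\otimes m}w_\lambda$ has the form $\mathcal Q_\lambda\otimes\ket{T_\lambda}$.

To \emph{sort} the registers is to measure $\lambda$ and then reset the factor $\mathcal P_\lambda$ to $\ket{T_\lambda}$. This takes $\mathrm{poly}(m,\log d)$ gates~\cite{Li24}; throughout we omit the logarithmic cost of gate synthesis. Sorting does not touch $\mathcal Q_\lambda$, so it does not change where a probe lands. After sorting, any $L$ columns of height $r$ are supported on
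\[
\mathcal G_{r,L}=\mathrm{span}\{\ket V^{\otimes L}:\dim V=r\},
\]
which is a copy of $\mathcal Q_\lambda$ for the rectangular diagram with $r$ rows and $L$ columns. All $rL$ of these registers have the same marginal. Let $P$ be $r$ times this marginal. Antisymmetry gives $0\le P\le I$, and $P$ plays the role of the projector onto the top $r$ principal components.

\begin{lemma}\label{lem:occupation}
Condition on a shape $\lambda$ with $\lambda_r-\lambda_{r+1}\ge L$, and let $\delta$ be the probability that a probe in the state $\ket\psi$ lands below row $r$. Then $\bra\psi(I-P)\ket\psi\le(1+r/L)\delta$.
\end{lemma}
\begin{proof}
Let $Y$ be the sum of the swaps between the probe and the registers of the $L$ columns. Its expectation is $L\bra\psi P\ket\psi$. Its possible eigenvalues on $\mathcal G_{r,L}\otimes\Cx^d$ are $L$ and $-r$, the contents of the two boxes that can be added to the rectangle.

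Consider the irreducible component of $\mathcal C_\lambda\otimes\Cx^d$ in which the probe lands in a row $i\le r$. Its highest-weight vector has $\lambda_1+\cdots+\lambda_r+1$ registers in $V=\mathrm{span}(e_1,\ldots,e_r)$. A column of height $s$ can hold at most $\min\{s,r\}$ such registers, and these capacities add up to $\lambda_1+\cdots+\lambda_r$. Hence the probe lies in $V$ and each column of height $r$ is in the state $\ket V$. There is no antisymmetric state of $r+1$ registers in $V$, so the swaps between the probe and one such column sum to $1$ on this vector. Thus $Y=L$ on this vector, and therefore on the whole component, since $Y$ commutes with the unitary group. It follows that $L\bra\psi P\ket\psi\ge L(1-\delta)-r\delta$.
\end{proof}

The columns of height one already give the best possible defence for pure states against a minority of poison.

\begin{theorem}\label{thm:exact}
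Assume Threat Model~\ref{threat} with $\rho$ pure, $\eta<1/2$ and $k=0$, and let $b=\lfloor\eta m\rfloor$. In any dimension, sorting and keeping columns of height one yields $n=m-2b$ registers with
\[
\infid\le\Bigl(1+\frac1n\Bigr)f\Bigl(\frac{b+1}{m-b+1}\Bigr)\ \xrightarrow{\ m\to\infty\ }\ \frac12\Bigl(1-\frac{\sqrt{1-2\eta}}{1-\eta}\Bigr).
\]
No algorithm has a smaller worst-case infidelity in this limit, even for qubits and a single output.
\end{theorem}
\begin{proof}
At least $m-b$ registers are in a symmetric state, so $\lambda_1\ge m-b$ and $\lambda_2\le b$. There are thus at least $n$ columns of height one. The upper bound follows from Lemma~\ref{lem:occupation} with $r=1$ and the second part of Lemma~\ref{lem:strip}.

For the converse, fix $0<\eta'<\eta$ and take pure qubit states $\psi_\pm$ at trace distance $t=\eta'/(1-\eta')$. Write $\psi_+-\psi_-=t(\tau_--\tau_+)$ for states $\tau_\pm$. The mixture $(1-\eta')\psi_\pm+\eta'\tau_\pm$ is then the same for both signs. An adversary who replaces each register by $\tau_\pm$ with probability $\eta'$ stays within budget with probability $1-o(1)$. The output is therefore asymptotically independent of the sign, and its infidelity averaged over the sign is at least $1-\frac12\|\psi_++\psi_-\|-o(1)=f(t)-o(1)$. Now let $\eta'\to\eta$.
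\end{proof}

For small $\eta$ the limit is about $\eta^2/4$. A source with $10\%$ poison is converted, at $80\%$ yield, into one with infidelity $0.31\%$.

\section{Robust Quantum PCA}
When the adversary holds a majority, or when $\rho$ is mixed, one principal component is not enough. We then use taller columns. Given integers $L\ge R\ge1$, the filter sorts the untrusted registers, finds the largest $r\le R$ with $\lambda_r-\lambda_{r+1}\ge L$, and keeps $L$ columns of height $r$. If there is no such $r$, it sets $r=0$ and $P=0$. Let $\bar P$ be the average of $P$ over the measured shape.

\begin{lemma}\label{lem:subspace}
Under Threat Model~\ref{threat} with $m\ge R^2L/\eta$, we have $\Tr[\rho^2(I-\bar P)]\le4/(\alpha R)$. If $\rho$ is pure, this quantity is also at most $12\eta^2/(\alpha R)$.
\end{lemma}
\begin{proof}
By the choice of $r$, a probe that lands below row $r$ does so in a column of index at most
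\[
\lambda_{r+1}+1\le\lambda_{R+1}+RL\le\lambda_{R+1}+\eta m/R.
\]
This is at most $c=2m/R$. By Lemma~\ref{lem:occupation}, which is trivial for $r=0$, the quantity $\bra\psi(I-\bar P)\ket\psi$ is at most twice the probability that a probe $\ket\psi$ lands in a column of index at most $c$.

Diagonalize $\rho=\sum_ip_i\psi_i$ with $p_i>0$. The honest registers are a mixture of product states in which the number $h_i$ of copies of $\ket{\psi_i}$ is binomial with parameters $|H|$ and $p_i$. Hence $\Ex[1/(h_i+1)]\le1/(\alpha mp_i)$. We apply Lemma~\ref{lem:strip}, counting every other register as arbitrary, and obtain $\bra{\psi_i}(I-\bar P)\ket{\psi_i}\le4/(\alpha Rp_i)$. Multiplying by $p_i^2$ and summing gives the first bound.

If $\rho$ is pure then $\lambda_1\ge\alpha m$, so $\lambda_{R+1}\le\eta m/R$ and we may take $c=2\eta m/R$. Lemma~\ref{lem:strip} then bounds the landing probability by $(2\eta/\alpha R)(3\eta)$.
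\end{proof}

The full defence has four steps.
\begin{enumerate}
\item Filter the untrusted registers, and keep one register from each of a small fraction of the $L$ columns.
\item Apply the random purification channel of Tang, Wright and Zhandry~\cite{TWZ25} to most of these. The result is a quantum reference frame that identifies the principal subspace with $\Cx^r$.
\item Use the frame to move the trusted copies into $\Cx^r$, and perform tomography there.
\item Prepare $n$ copies of the estimate and use the frame to move them back.
\end{enumerate}
The user never learns a classical description of the subspace. Restricting to it costs an error $O(1/\alpha R)$, and tomography costs $O(R/k)$. Balancing the two gives our main result.

\begin{theorem}\label{thm:main}
There are a constant $C$ and a polynomial $m_0$ such that the following holds for all $d$, all $\eta\in(0,1)$, all $k,n\ge1$ and all $m\ge m_0(n,k,1/\eta)$. Under Threat Model~\ref{threat}, each of these guarantees is met by an algorithm that uses $\mathrm{poly}(m,\log d)$ gates and outputs $n$ registers.
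\begin{enumerate}
\item For every state $\rho$, every set of $n'$ outputs has PCA error $\err\le C/\sqrt{\alpha k}+1/n'$.
\item For every pure state $\rho$, the outputs have average infidelity $\infid\le C\min\{\eta^2,\eta/\sqrt{\alpha k}\}$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. The difficulty is that the filtered registers may still be entangled by the adversary, so they need not define any actual subspace. We show that a basis-independent procedure cannot detect this, even when it is given copies of $\rho$.

Since the first guarantee holds for every subset of the outputs, they can be split into blocks and handed to any number of separate users of quantum PCA. The result has several limitations.
\begin{enumerate}
\item The outputs need not be close to $\rho^{\otimes n}$ in trace norm. They suit algorithms that tolerate a small error per copy.
\item The test vector must be independent of the output registers.
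\item The honest registers must be uncorrelated with the poison, given $H$. In particular, the adversary may not inspect individual training vectors in order to choose which to delete.
\item The polynomial $m_0$ has a large degree, which we have not tried to reduce.
\end{enumerate}
The honest registers need not match the trusted copies exactly. If they are copies of another state $\rho'$, the first guarantee holds with an extra term $O(\Tr[(\rho-\rho')^2])$, as we show at the end of the appendix.

\section{Limits on Any Defence}
The adversary's best strategy is to fill out a subspace of dimension about $\eta\sqrt{k/\alpha}$ around the honest state, so that the untrusted data reveals the subspace and nothing more.

\begin{theorem}\label{thm:lower}
Fix $\eta\in(0,1)$ and $k\ge0$. Let $\Delta=\min\{\eta^2,\eta/\sqrt{\alpha k}\}$, with $\Delta=\eta^2$ if $k=0$, and let $q=\max\{1,\lceil\eta\sqrt{k/\alpha}\,\rceil\}$. If $d>q$, then for every algorithm with $n$ outputs there are a pure state and an attack within Threat Model~\ref{threat} for which
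\[
\err\ge\frac{\Delta}{128}-\frac q{2n}-o(1)\qquad\text{as }m\to\infty.
\]
In particular, for sufficiently large $n$ and $m$, both $\err$ and $\infid$ are $\Omega(\Delta)$ in the worst case.
\end{theorem}
\begin{proof}
We use Assouad's hypercube method. Let $p=\min\{1/2,\ \eta^2/(4\alpha q),\ q/(16k)\}$. Considering separately the cases $\eta^2k/\alpha\le1$ and $\eta^2k/\alpha>1$ shows that $p\ge\Delta/16$. For uniformly random $z\in\{\pm1\}^q$, and with $t=\sqrt{pq}$, set
\[
\ket{\psi_z}=\sqrt{1-p}\,\ket0+\sqrt{p/q}\sum_{i=1}^qz_i\ket i,\qquad
\omega=\frac1{1+t}\Bigl(\ketbra00+\frac tq\sum_{i=1}^q\ketbra ii\Bigr).
\]
We have $\bra{\psi_z}\omega^{-1}\ket{\psi_z}\le(1+t)^2$ and $t\le\eta/(2\sqrt\alpha)<1/\sqrt\alpha-1$. Thus $\omega\ge\alpha'\psi_z$ with $\alpha'=(1+t)^{-2}>\alpha$. The adversary keeps each register with probability $\alpha'$ and otherwise replaces it by $(\omega-\alpha'\psi_z)/(1-\alpha')$. This is within budget with probability $1-o(1)$, so we may take the untrusted data to be $\omega^{\otimes m}$, which does not depend on $z$.

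Flipping one $z_i$ gives a state with overlap $1-2p/q$, so it moves the trusted copies by at most $\sqrt{4kp/q}\le1/2$ in trace distance. Any guess for $z_i$ is therefore wrong with probability at least $1/4$.

Take the test vector $\ket0$. Let $A_i=\frac1n\sum_j(\ketbra0i)_j$ and $s=\sqrt{p(1-p)/q}$, and write $B_i=A_i-z_is$. Then $\err\ge\sum_i\langle B_i^\dagger B_i\rangle$. Since $\|[A_i,A_i^\dagger]\|\le1/n$, the observable $Y_i=(A_i+A_i^\dagger)/2$ satisfies $(Y_i-z_is)^2\le B_i^\dagger B_i+1/(2n)$. The sign of $Y_i$ is a guess for $z_i$, so $\langle(Y_i-z_is)^2\rangle\ge s^2/4$ on average over $z$. Summing over $i$ gives an average error of at least $p/8-q/(2n)$. The claim for $\infid$ follows from Lemma~\ref{lem:err}.
\end{proof}

Thus the second part of Theorem~\ref{thm:main} is optimal up to a constant factor, and the first is optimal up to a factor $O(1/\eta)$.

\section{Quantum Enhanced Sampling}
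The pure-state result also protects classical algorithms, provided that their samples are delivered in superposition as in~\cite{BJ99}.

\begin{corollary}
Let $\ket\psi=\sum_x\sqrt{D(x)}\ket x$ for an arbitrary distribution $D$. Measure the outputs of the second algorithm of Theorem~\ref{thm:main} in the computational basis. The outcomes can be coupled to $n$ independent samples from $D$ so that the expected fraction of positions where they differ is $O(\sqrt\Delta)$, with $\Delta$ as in Theorem~\ref{thm:lower}.
\end{corollary}
\begin{proof}
Measure the registers in order. If register $j$ has infidelity $\epsilon$ given the earlier outcomes, then its outcome is within variational distance $\sqrt\epsilon$ of $D$. Couple it optimally to a fresh sample from $D$. By concavity, the expected fraction of disagreements is at most $\sqrt{\infid}$.
\end{proof}

Consider any algorithm that survives adversarial changes to a small constant fraction of its samples. By the corollary and Markov's inequality, it can be run with high constant success probability on a quantum source with any constant honest fraction, using a constant number of trusted copies and polynomial overhead.

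No such conversion exists for classical samples. Let $D$ be uniform on the graph of a random Boolean function with a very large domain, and let $\alpha<1/2$. The adversary can make the untrusted labels uniformly random. The user can then label any point outside the $k$ trusted ones correctly only with probability $1/2$, while $n$ independent samples are almost surely distinct. In any coupling, the expected number of agreements is at most $k+n/2+o(1)$.

\section{Conclusion}
We have shown that quantum PCA can be hardened in its original input model, without sparsity, gaps or an honest majority, as long as a few copies of the state can be trusted. A poisoned source lowers the effective dimension of an unknown state to about $\sqrt{k/\alpha}$, and entanglement among the poisoned registers does not change the optimal rates that we determine.

Several questions remain. For mixed states and small $\eta$, our upper and lower bounds differ by a factor of up to $1/\eta$. We do not know the least number of untrusted registers needed in Theorem~\ref{thm:main}, although Theorem~\ref{thm:exact} uses only linearly many. It is also natural to ask whether a few trusted calls to a unitary can be amplified in the same way, using many calls of which most have been hijacked.

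\appendix
\section{Proof of Theorem~\ref{thm:main} and a Dimension-Free de Finetti Lemma}
Call an observable \emph{invariant} if it commutes with applying any one unitary $U$ to all of its $d$-dimensional registers. Call a channel \emph{covariant} if it commutes with this action. The adjoint of a covariant channel maps invariant observables to invariant observables. We use three known results.
\begin{itemize}
\item[(a)] Let a state be supported on $\mathcal G_{r,L}$ with local dimension $D$. Its marginal on $N\le L$ columns is within trace norm $4(1-\dim\mathcal G_{r,L-N}/\dim\mathcal G_{r,L})$ of a mixture of the states $\ket V^{\otimes N}$~\cite[Theorem II.2]{CKMR07}. Since $\dim\mathcal G_{r,L}=\prod_{i=1}^r\prod_{j=1}^{D-r}\frac{L+i+j-1}{i+j-1}$, this distance is at most $4Nr(D-r)/L$.
\item[(b)] There is a channel with $\mathrm{poly}(N,\log d)$ gates that maps $N$ copies of any state of rank at most $r$ to $N$ copies of one uniformly random purification in $\Cx^d\otimes\Cx^r$~\cite{TWZ25}; see also~\cite[Theorem 1.1]{PSTW25}. It leaves the factor $\mathcal Q_\lambda$ untouched, and so it is covariant.
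\item[(c)] Measuring $a$ copies of a state on $\Cx^r$ in independent Haar-random bases gives, by linear inversion, an estimate whose operator-norm error exceeds $t\le1$ with probability at most $2e^{c_1r-c_2at^2}$, for absolute constants $c_1,c_2>0$~\cite[Theorem 5]{GKKT20}. The nearest density matrix in operator norm therefore has mean-square error $O(r/(a+1))$.
\end{itemize}

We first show that the filtered registers may be treated as independent copies of $P_V/r$ for a random subspace $V$.

\begin{lemma}\label{lem:definetti}
Let $\xi$ be supported on $\mathcal G_{r,L}$, and let $\xi_N$ be its marginal on one register from each of $N\le L$ columns. For every state $\rho$, unit vector $\ket\phi$ and integers $K,q\ge1$, there is a random $r$-dimensional subspace $V$ such that every invariant observable $O$ with $\|O\|\le1$ satisfies
\[
\Bigl|\Tr\Bigl[O\,\bigl((\xi_N-\Ex(P_V/r)^{\otimes N})\otimes\phi\otimes\rho^{\otimes K}\bigr)\Bigr]\Bigr|\le\frac{4K(N+1+K)}q+\frac{4Nr(q+1)}L.
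\]
\end{lemma}
\begin{proof}
Work in an eigenbasis $e_1,\ldots,e_d$ of $\rho$ with eigenvalues $p_1\ge p_2\ge\cdots$. Call an index $i>q$ light, and note that $p_i\le1/q$ for such $i$. By Schur--Weyl duality $O=\bigoplus_\lambda I\otimes O_\lambda$. Setting $O_\lambda=0$ for diagrams with more than $d$ rows extends $O$, with the same norm, to an invariant observable on registers of dimension $d+K$.

Draw $x=(x_1,\ldots,x_K)$ independently from $p$, and form $x'$ by replacing each light $x_j$ by $d+j$. On the first $N+1$ registers, restricted to $\Cx^d$, define
\[
O_\rho=\Ex\bra xO\ket x,\qquad O'=\Ex\bra{x'}O\ket{x'}.
\]
Here $O_\rho$ is the average of $O$ over $\rho^{\otimes K}$. Both operators preserve the number of registers in each basis state. Fix these occupation numbers, so that at most $N+1$ basis states are occupied. Except with probability $K(N+1+K)/q$, the light $x_j$ are distinct and unoccupied. The unitary that exchanges $e_{x_j}$ with $e_{d+j}$ for each light $x_j$ then fixes the first $N+1$ registers and maps $\ket x$ to $\ket{x'}$. By invariance, $\bra xO\ket x$ and $\bra{x'}O\ket{x'}$ agree on this block. Hence
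\begin{equation}\label{eq:light}
\|O_\rho-O'\|\le2K(N+1+K)/q.
\end{equation}

Let $A$ be the span of $\ket\phi$ and the $e_i$ with $i\le q$. Let $\Gamma$ be the group of unitaries that fix $A$ pointwise, and let $\bar\xi$ be the average of $\xi$ over $\Gamma$. Both $O'$ and $\phi$ are invariant under $\Gamma$. By Eq.~\eqref{eq:light}, replacing $\xi$ by $\bar\xi$ changes the expectation of $O$ by at most the first term of the claimed bound.

By Schur's lemma, $\bar\xi$ is the $\Gamma$-average of a state supported on highest-weight vectors for $\Gamma$ in $\mathcal G_{r,L}$. By the branching rule, every irreducible representation of $\Gamma$ in $\mathcal G_{r,L}$ has a diagram with at most $r$ rows. These highest-weight vectors therefore involve only $A$ and the first $r$ basis vectors of $A^\perp$. So $\bar\xi$ is a mixture of states in $\mathcal G_{r,L}$, each of which has all its registers in one subspace of dimension at most $q+1+r$. Such a state lies in the space $\mathcal G_{r,L}$ of that subspace, because projecting every register onto the subspace maps each $\ket V$ to a multiple of some $\ket{V'}$.

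Apply (a) to each of these states and keep one register per column. This gives the second term, with a distribution of $V$ that does not depend on $O$.
\end{proof}

Next we analyze steps 2--4 on the ideal input.

\begin{lemma}\label{lem:frame}
For $r,k,n\ge1$ and $\gamma\in(0,1)$ there are $N=\mathrm{poly}(r,k,n,1/\gamma)$ and a covariant channel with $\mathrm{poly}(N,\log d)$ gates that does the following. For every $r$-dimensional $V$ and every $\rho$, it maps $(P_V/r)^{\otimes N}\otimes\rho^{\otimes k}$ to within trace norm $\gamma$ of a state $\Ex\,\hat\rho^{\otimes n}$ with
\[
\Ex\|\hat\rho-\rho\|^2=O\bigl(\Tr[\rho^2(I-P_V)]+r/k\bigr).
\]
For pure $\rho=\psi$, a variant achieves the same bound for $1-\Ex\bra\psi\hat\rho\ket\psi$.
\end{lemma}
\begin{proof}
Set aside $n$ copies of $P_V/r$ and apply (b) to the rest. We obtain copies of $\ket{\Phi_W}=r^{-1/2}\sum_iW\ket i\otimes\ket i$, where $W:\Cx^r\to V$ is a random isometry. Fix $W$. On a register $T$, an $r$-dimensional ancilla $Z$ and a flag qubit, consider
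\[
G=\sum_{i,j}\bigl(W\ketbra ijW^\dagger\bigr)_T\otimes\bigl(\ketbra ji\bigr)_Z\otimes\sigma_x.
\]
If $T$ lies in $V^\perp$, then $e^{-i\pi G/2}$ does nothing. If $T$ lies in $V$, then up to a phase it flips the flag and exchanges $T$ with $Z$ through $W$.

We implement this unitary by the method of~\cite{LMR14}. Let a fresh copy of $\Phi_W$ occupy systems $A$ and $B$. The Hamiltonian
\[
J=r\,S_{TA}\otimes\sum_{i,j}\bigl(\ketbra ji\bigr)_B\otimes\bigl(\ketbra ji\bigr)_Z\otimes\sigma_x
\]
has norm $r^2$ and satisfies $\Tr_{AB}[J\Phi_W]=G$. Evolve under $J$ for time $\pi/(2s)$ with each of $s$ fresh copies. Expanding each step to second order shows that this implements $e^{-i\pi G/2}$ with diamond-norm error $O(r^4/s)$. We need the unitary at most $k+n$ times, so $s=O(r^4(k+n)/\gamma)$ suffices.

Apply the unitary to each trusted copy with a fresh ancilla, and measure the flag. With probability $p=\Tr[P_V\rho]$ it flips, and the ancilla then holds $\rho_V=W^\dagger\rho W/p$. Let $a$ be the number of flips, and use (c) to obtain a density matrix $\tilde\rho$. Since $\Ex[1/(a+1)]\le1/(pk)$, we have
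\begin{equation}\label{eq:tomography}
p\,\Ex\|\tilde\rho-\rho_V\|^2=O(r/k).
\end{equation}
(If $p=0$, the terms involving $\rho_V$ are absent.)

Generate each output as follows. With probability $a/k$, prepare $\tilde\rho$ in an ancilla and exchange it into one of the registers that were set aside. Otherwise output $I/d$. This gives
\[
\hat\rho=(a/k)\,W\tilde\rho W^\dagger+(1-a/k)\,I/d.
\]
We have $\|\rho-P_V\rho P_V\|\le2\|\rho(I-P_V)\|$ and $(1-p)/d\le\|\rho(I-P_V)\|$. Therefore
\[
\|\hat\rho-\rho\|\le p\|\tilde\rho-\rho_V\|+2|a/k-p|+3\|\rho(I-P_V)\|.
\]
The first claim follows from Eq.~\eqref{eq:tomography}, from $\Ex(a/k-p)^2\le1/k$, and from $\|\rho(I-P_V)\|^2\le\Tr[\rho^2(I-P_V)]$.

If $\rho$ is pure, then so is $\rho_V=\ketbra uu$. In this case always output $W\ket v$, where $\ket v$ is a top eigenvector of $\tilde\rho$. Let $e=\|\tilde\rho-\rho_V\|$. The eigenvalue of $\ket v$ is at least $1-e$, so projecting the eigenvalue equation orthogonally to $\ket u$ gives $(1-e)\|(I-\rho_V)\ket v\|\le e$. Hence $1-|\langle u|v\rangle|^2\le4e^2$. The infidelity of $W\ket v$ is thus at most $1-p+4pe^2$, and Eq.~\eqref{eq:tomography} applies again.

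The $d$-dimensional registers are affected only by (b), by evolutions under $J$, by discarding, and by preparing $I/d$. The channel is therefore covariant. All other operations act on individual ancillas of dimension $O(r)$ or are classical, and they have polynomial cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the first part. Since $\err\le4$ always, we may assume $\alpha k\ge1$. Put $R=\lceil\sqrt{k/\alpha}\,\rceil\le k$ and $\gamma=1/(kR)$. Take $N$ large enough for Lemma~\ref{lem:frame} for all $r\le R$, and set
\[
K=k+2,\qquad q=\lceil8K(N+1+K)/\gamma\rceil,\qquad L=\lceil8NR(q+1)/\gamma\rceil.
\]
The error in Lemma~\ref{lem:definetti} is then at most $\gamma$, and $R^2L/\eta$ is bounded by a polynomial in $n$, $k$ and $1/\eta$. Run the filter and apply the channel of Lemma~\ref{lem:frame} to $\xi_N\otimes\rho^{\otimes k}$. If $r=0$, output copies of $I/d$; the error bounds of Lemma~\ref{lem:frame} then hold with $P_V=0$.

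Fix a test vector $\ket\phi$ and a set of $n'$ outputs, and let $X$ be the average of their swaps with register $0$. Introduce two further copies of $\rho$, in registers $y$ and $y'$, for the analysis only. The expectation of $(X-\rho_0)^2$ equals that of the Hermitian part of $(X-S_{0y})(X-S_{0y'})$. This observable is invariant and has norm at most $4$, and the same holds after pulling it back through the covariant channel.

For each measured shape, Lemma~\ref{lem:definetti} now lets us replace $\xi_N$ by $\Ex(P_V/r)^{\otimes N}$ at a cost of $4\gamma$. Lemmas~\ref{lem:frame} and~\ref{lem:err} give
\[
\Tr\left[(X-\rho_0)^2(\phi\otimes\sigma)\right]\le O\bigl(\Ex\Tr[\rho^2(I-P_V)]+R/k+\gamma\bigr)+1/n',
\]
where the expectation includes the shape. The quantity $\Tr[\rho^2P]/r$ is also the expectation of an invariant observable of norm at most $1$, namely the Hermitian part of a cyclic shift of $y$, $y'$ and one filtered register. By Lemmas~\ref{lem:definetti} and~\ref{lem:subspace},
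\begin{equation}\label{eq:bias}
\Ex\Tr[\rho^2(I-P_V)]\le\Tr[\rho^2(I-\bar P)]+R\gamma\le\frac4{\alpha R}+\frac1k.
\end{equation}
The error is therefore $O(1/\sqrt{\alpha k})+1/n'$, uniformly in $\ket\phi$.

For the second part, suppose first that $\eta/\sqrt{\alpha k}<\eta^2$. Then $1\le\eta\sqrt{k/\alpha}\le k$. Put $R=\lceil\eta\sqrt{k/\alpha}\,\rceil$, choose the other parameters as above, and use the pure-state variant of Lemma~\ref{lem:frame}. The fidelity of an output is the expectation of its swap with a further copy of $\psi$, which is invariant. The same argument, with the second bound of Lemma~\ref{lem:subspace}, gives
\[
\infid=O\Bigl(\frac{\eta^2}{\alpha R}+\frac Rk\Bigr)=O\Bigl(\frac\eta{\sqrt{\alpha k}}\Bigr).
\]
In the remaining case we need $\infid=O(\eta^2)$. This is trivial for $\eta\ge1/3$. For $\eta<1/3$ and $m\ge\max\{3n,1/\eta\}$, Theorem~\ref{thm:exact} gives at least $n$ outputs, each with infidelity at most $2f(3\eta)\le9\eta^2$.
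\end{proof}

Finally, suppose that the honest untrusted registers are copies of $\rho'$. In the proof of the first part they enter only through Eq.~\eqref{eq:bias}. The triangle inequality for the Hilbert--Schmidt norm of $(I-\bar P)^{1/2}\rho$ gives
\[
\Tr[\rho^2(I-\bar P)]\le2\Tr[\rho'^2(I-\bar P)]+2\Tr[(\rho-\rho')^2].
\]
Applying Lemma~\ref{lem:subspace} to $\rho'$ proves the extension stated after Theorem~\ref{thm:main}.

\end{document}
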